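# Recovery of Multiple Matrix Gaussian Graphs at the Optimal Signal Strength for Arbitrary Spatial Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for recovering several Gaussian graphs from matrix-valued data typically assume bounded eigenvalues and a sample size quadratic in the degree. We remove the spatial eigenvalue conditions and make the sample size linear in the degree. Consider $K$ groups with arbitrary positive-definite spatial covariances on $p$ nodes, whose graphs have a union of degree at most $d$. Suppose that group $k$ has at least four subjects and an effective sample size $N_k\gtrsim d\log p+\log K$, where $N_k$ accounts for temporal dependence. We show that the union graph can be recovered exactly if the partial correlations of each edge satisfy $\sum_kN_k\rho_{kij}^2\gtrsim\log p+\sqrt{K\log p}$. We give companion conditions for recovering all $K$ graphs, and prove that each signal condition is optimal up to a constant factor. For a single graph with nonzero partial correlations of size at least $\kappa$, it follows that $O\{(d+\kappa^{-2})\log p\}$ independent observations suffice. The best earlier bound we know for this class is $O(d\kappa^{-2}\log p)$. Our estimator is an exhaustive search, so the results concern statistical limits and not fast computation.

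**Key Words:** Gaussian graphical model; Gaussian isoperimetry; Joint estimation; Matrix normal distribution; Minimum signal strength; Sample complexity.

## 1 Introduction

A Gaussian graphical model represents conditional dependence by the nonzero entries of a precision matrix. Recovery of this pattern has been studied for one vector-valued population (Meinshausen and Bühlmann, 2006; Ravikumar et al., 2011; Loh and Wainwright, 2017), for several populations (Guo et al., 2011; Danaher et al., 2014), and for matrix-valued data (Zhou, 2014). Zhu and Li (2018) combined the last two settings to compare brain networks across diagnostic groups. Their theory asks how weak an edge can be while remaining recoverable, and how much is gained by analyzing the groups together.

They answered these questions for a nonconvex penalized likelihood under three restrictions. The covariance factors have bounded spectra. Certain $\ell_\infty$ operator norms, including one involving the Fisher information, are controlled. Finally, the sample size is at least of order $d^2\log p$, where $d$ is the degree. None of these restrictions is a property of the graph alone, and strongly collinear regions violate the first. In this article we determine the necessary signal strength when the spatial covariances are restricted only by sparsity of their inverses.

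The question is unsettled even for one graph. Consider all Gaussian models with degree at most $d$ and nonzero partial correlations of size at least $\kappa\le1/2$. For $p\ge d^2$, Theorem 1 of Wang et al. (2010) shows that reliable recovery needs a sample size of order at least
$$\Big\{\frac1{\kappa^2}+\frac d{\log(2+d\kappa)}\Big\}\log p. \tag{1}$$
Misra et al. (2020) gave an estimator that works on the whole class with order $d\kappa^{-2}\log p$ observations. Thus the costs of weak edges and of high degree are added in the lower bound and multiplied in the upper bound. At $\kappa^2=1/d$ the bounds are $d\log p$ and $d^2\log p$. Kelner et al. (2020) closed the gap for attractive models.

We show that the costs add on the whole class. Our upper bound is (1) with $d\kappa^2$ in place of $d\kappa$ inside the logarithm. It matches (1) up to a constant when $d\kappa^2$ is bounded or is at least a fixed power of $d$, and within a factor $\log d$ otherwise.

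For multiple graphs we consider two targets, in both cases with effective sample sizes of order at least $d\log p+\log K$.

The first target is the collection of *individual* graphs. Zhu and Li (2018) left open the case where entrywise and group sparsity are used together. We give a pair of signal conditions for this case and show that neither can be weakened in order.

The second target is the *union* graph, for which we obtain the threshold $\log p+\sqrt{K\log p}$. This order was attained for vector data by Ren et al. (2019), assuming bounded eigenvalues, comparable group sizes, and a sample size quadratic in the degree. Liu et al. (2024) developed tests for multiple matrix graphs, also under bounded spectra. We need no spatial eigenvalue bound and no balance between groups.

One example suggests why a new estimator is needed. On a clique with precision matrix $(1-\kappa)I+\kappa\mathbf 1\mathbf 1^\top$, the $d$ neighbors of a node together explain less than a fraction $\kappa$ of its variance. The best $d$ irrelevant variables explain roughly $d\log p/n$ by chance. Comparing residual sums of squares therefore calls for $n\gtrsim d\kappa^{-1}\log p$. Entrywise estimation of the precision matrix meets the same term $d\log p/n$ (Ren et al., 2015).

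We instead run a simple selection rule inside each small superset of a candidate neighborhood. The candidate is accepted if every selection is much closer to it than the superset is. Checking a candidate against its supersets, and our estimator of the conditional variances, come from Misra et al. (2020). The new ingredient is the distance between sets, which adapts to collinearity. It allows selection errors inside a superset, in proportion to how hard that superset is to describe.

Section 2 sets up the model, Section 3 defines the estimator, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Model

### 2.1 Graphs and partial correlations

For $k=1,\dots,K$, we observe $n_k\ge4$ matrices of size $p\times q$, where $p\ge2$:
$$X_{km}=M_k+\Sigma_k^{1/2}Z_{km}\Sigma_{kT}^{1/2},\qquad m=1,\dots,n_k .$$
The entries of all the $Z_{km}$ are independent standard normal. The mean $M_k$, the spatial covariance $\Sigma_k\succ0$ and the temporal covariance $\Sigma_{kT}\succeq0$ are unknown. We normalize $\operatorname{tr}\Sigma_{kT}=q$.

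Write $\Sigma_k^{-1}=(\omega_{kij})$. The conditional variances and partial correlations are
$$\sigma_{kj}^2=1/\omega_{kjj},\qquad \rho_{kij}=-\omega_{kij}/\sqrt{\omega_{kii}\omega_{kjj}} .$$
Let $A_k$ be the set of unordered pairs $i\neq j$ with $\rho_{kij}\ne0$, and let $A^u=\bigcup_kA_k$. We are given an upper bound $d\in\{1,\dots,p-1\}$ on the maximum degree of $A^u$.

### 2.2 Effective sample size

Let $q_k\le q$ be a known positive integer with $\lambda_{\max}(\Sigma_{kT})\le q/q_k$. The value $q_k=1$ is always valid, and $q_k=q$ is valid for independent columns. Under Assumption (A1) of Zhu and Li (2018), one can take $q_k$ proportional to $q$. Define
$$m_k=\lfloor(n_k-1)/3\rfloor,\qquad N_k=m_kq_k ,$$
so that $n_kq_k/6\le N_k\le n_kq_k$. For an error probability $\delta\in(0,1/2]$, set
$$L=\log(p/\delta)>1,\qquad s=L+\sqrt{KL},\qquad \tau=\sqrt{2\log(2K)} .$$

## 3 Estimation

The estimator has two versions. Rule I targets the individual graphs and Rule II the union graph. Both use a large absolute constant $a$ and a number $D\ge2$. We take $D=2$ everywhere except in Theorem 2, and always under Rule II.

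For an array $w=(w_{kj})$ indexed by groups and nodes, $w_{k\cdot}$ denotes the vector for group $k$ and $w_{\cdot j}\in\mathbb R^K$ the vector for node $j$.

### 3.1 Selection within a set

In group $k$, take $3m_k$ orthonormal contrasts of the subjects, which removes the mean. Divide them into three independent batches $l=0,1,2$. Concatenate the matrices of batch $l$ and divide by $\sqrt{m_kq}$ to obtain a $p\times m_kq$ matrix $Y_k^{(l)}$. Put $\widehat\Sigma_k^{(l)}=Y_k^{(l)}Y_k^{(l)\top}$.

Batch 0 supplies the scales
$$\hat\sigma_{kj}^2=\min\{v^\top\widehat\Sigma_k^{(0)}v:\ v_j=1,\ \|v\|_0\le d+1\}.$$
With $\Lambda_k=\operatorname{diag}(\hat\sigma_{k1},\dots,\hat\sigma_{kp})$, it also supplies the matrices $G_k=\Lambda_k^{-1}\widehat\Sigma_k^{(0)}\Lambda_k^{-1}$.

Fix a node $i$. Call $U$ *admissible* if $i\notin U$ and $|U|\le2d$. For $l=1,2$ and $j\in U$, define the standardized least squares coefficients
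$$b_{kj}^{(l)}(U)=\sqrt{N_k}\,\frac{\hat\sigma_{kj}}{\hat\sigma_{ki}}\Big[(\widehat\Sigma^{(l)}_{k,UU})^{-1}\widehat\Sigma^{(l)}_{k,Ui}\Big]_j .$$
On $\mathbb R^K$, define the norm
$$\|x\|_*=\min_{x=y+z}\max\big(\|y\|_\infty/\tau,\ \|z\|_2/\sqrt L\big).$$
Thresholding this norm amounts to an entrywise soft threshold followed by a group threshold, as in Lemma 2 of Zhu and Li (2018). The two selection rules are
$$\text{Rule I:}\quad\widehat S(U)=\{j\in U:\|b^{(1)}_{\cdot j}(U)\|_*>aD^{5/2}\},$$
$$\text{Rule II:}\quad\widehat S(U)=\{j\in U:\langle b^{(1)}_{\cdot j}(U),b^{(2)}_{\cdot j}(U)\rangle\ge32as\}.$$

### 3.2 The cost of a set

We measure a subset of $U$ by the size of the perturbations needed to disturb all its coefficients.

A *vector witness* on $U$ is an array $w\in\mathbb R^{K\times U}$. Its price is $\sum_kw_{k\cdot}^\top G_{k,UU}w_{k\cdot}$. It *covers* $j$ if $\|w_{\cdot j}\|_*\ge1$ under Rule I, or if $\|w_{\cdot j}\|_2^2\ge s$ under Rule II.

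Under Rule II we also allow a *matrix witness*, which is a list of symmetric $U\times U$ matrices $W_1,\dots,W_K$. Its price is $\sum_k\operatorname{tr}\{(G_{k,UU}W_k)^2\}$. It covers $j$ if $\sum_k(W_k)_{jj}\ge s$.

For $J\subseteq U$, let $c_U(J)$ be the infimum of the total price over finite families of witnesses that together cover $J$. In particular $c_U(\emptyset)=0$. A large set can be cheap if its coefficients tend to move together.

### 3.3 Acceptance of a neighborhood

A set $S\not\ni i$ with $|S|\le d$ is *accepted* if
$$c_U\{\widehat S(U)\,\triangle\,S\}\le\tfrac13\,c_U(U\setminus S)\qquad\text{for every admissible }U\supseteq S, \tag{2}$$
where $\triangle$ is the symmetric difference.

**Lemma 1.** *If all the submatrices used above are positive-definite, then at most one set is accepted at each node.*

If a required submatrix is singular, or some node has no accepted set, we return empty graphs. Otherwise let $\widehat S_i$ be the set accepted at node $i$, and let $\widehat A^u$ contain the pairs $\{i,j\}$ with $j\in\widehat S_i$ and $i\in\widehat S_j$.

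Under Rule I, we place $\{i,j\}\in\widehat A^u$, $i<j$, in $\widehat A_k$ when the regression at node $i$ gives
$$|b^{(1)}_{kj}(\widehat S_i)|>D^{5/2}\sqrt{2\log(8K|\widehat A^u|/\delta)} . \tag{3}$$

## 4 Asymptotics

All statements hold in finite samples. Throughout, $C$ is a sufficiently large absolute constant. For multiple graphs we use one assumption beyond the model of Section 2.

**(B)** $N_k\ge C(dL+\log K)$ for $k=1,\dots,K$.

### 4.1 Individual graphs

**Theorem 1.** *Assume (B), and suppose that*
$$N_k\rho_{kij}^2\ge C\log(K|A^u|/\delta)\quad\text{for all }k\text{ and }\{i,j\}\in A_k, \tag{4}$$
$$\sum_{k=1}^KN_k\rho_{kij}^2\ge CL\quad\text{for all }\{i,j\}\in A^u. \tag{5}$$
*Then, with probability at least $1-\delta$, Rule I gives $\widehat A_k=A_k$ for every $k$.*

The cost $\log p$ of locating an edge is shared among the groups that contain it. Each group pays separately only for deciding which of the located edges it has.

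One can also apply the theorem to each group alone, with $\delta/K$ in place of $\delta$. The requirements are then $N_k\gtrsim d_k\log(pK/\delta)$ and $N_k\rho_{kij}^2\gtrsim\log(pK/\delta)$, where $d_k$ bounds the degree of $A_k$. When $K$ and $1/\delta$ are polynomial in $p\vee q$, this gives the signal order in condition (7) of Zhu and Li (2018). It does so without their spatial eigenvalue bounds or their Assumption (A2).

For one graph, the sample size requirement can be refined.

**Theorem 2.** *Let $K=q=1$, so that the data are $n$ independent Gaussian vectors. Suppose that the graph has degree at most $d$ and that $|\rho_{ij}|\ge\kappa$ on every edge, where $0<\kappa\le1$. If*
$$n\ge C\Big\{\frac1{\kappa^2}+\frac d{\log(2+d\kappa^2)}\Big\}\log\frac p\delta , \tag{6}$$
*then Rule I, with $D$ chosen from $d$ and $\kappa$, recovers the graph with probability at least $1-\delta$.*

To compare (6) with (1), take $\kappa\le1/2$, $p\ge d^2$ and $\delta=1/p$. If $d\kappa^2=O(1)$, both have order $\kappa^{-2}\log p$. If $d\kappa^2\ge d^{\epsilon}$ for a fixed $\epsilon>0$, both have order $d\log p/\log(2+d)$. In particular, the sample complexity is determined up to constants along $\kappa\asymp d^{-\alpha}$ for every fixed $\alpha\ge0$.

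### 4.2 Union graph

**Theorem 3.** *Assume (B), and suppose that*
$$\sum_{k=1}^KN_k\rho_{kij}^2\ge C\big(L+\sqrt{KL}\big)\quad\text{for all }\{i,j\}\in A^u. \tag{7}$$
*Then, with probability at least $1-\delta$, Rule II gives $\widehat A^u=A^u$.*

The individual partial correlations may have any signs, and any one of them may be arbitrarily small. With balanced groups, condition (9) of Zhu and Li (2018) corresponds to $K\log(p\vee q)$ on the right of (7). With unbalanced groups it carries further factors of $n_{\max}/n_{\min}$. Theorem 3 shows that these factors are not intrinsic to the problem.

In Theorems 1 and 3 the estimator does not use the signal strength. It uses $d$ only as an upper bound, so one may take the largest value allowed by (B).

### 4.3 Lower bounds

**Theorem 4.** *Suppose that $n_kq_k\ge\log(Kp)$ for all $k$. In each case below there is a finite family of models as in Section 2, with union degree at most one and spatial eigenvalues in $[1/2,3/2]$, that has the stated properties.*

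*(a) Each model has at most one edge, which is present only in group 1 and satisfies $n_1q_1\rho_{1ij}^2=\frac14\log p$. Every estimator of $A^u$ errs with probability at least $\frac12-p^{-1/4}$ under some model.*

*(b) Every edge satisfies $\sum_kn_kq_k\rho_{kij}^2=\frac14\sqrt{K\log p}$, and the same conclusion holds.*

*(c) Given $K\ge2$ and an integer $1\le r\le p/2$, all models have the same union graph, with $r$ edges and $\rho_{1ij}=1/2$ on each. Every nonzero partial correlation satisfies $n_kq_k\rho_{kij}^2\ge\frac14\log\{(K-1)r\}$. Every estimator of $(A_1,\dots,A_K)$ errs with probability at least $\frac12-\{(K-1)r\}^{-1/4}$ under some model.*

For fixed $\delta$, parts (a), (b) and (c) match (5), (7) and (4), respectively. Thus, under (B), arbitrary spatial covariances require the same order of signal as well-conditioned models with disjoint edges.

Part (c) also limits the benefit of joint analysis. With polynomially many edges, exact recovery of the individual graphs needs an entrywise signal of order at least $\log p$, even if the union is known.

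## 5 Discussion

We have found the signal strength needed to recover multiple matrix Gaussian graphs with arbitrary spatial covariances, at effective sample sizes linear in the degree.

The results do not concern the penalized likelihood of Zhu and Li (2018). Our estimator examines $p^{O(d)}$ sets and its constants are large, so we report no simulations. Kelner et al. (2024) give evidence of a gap between statistical and computational limits for ill-conditioned Gaussian graphs. A polynomial-time version may therefore not exist.

Two statistical questions remain. First, when $d\kappa^2$ diverges more slowly than every power of $d$, the bounds (1) and (6) can differ by a factor of at most $\log d$. Second, we do not claim that (B) is necessary when many groups all carry strong signals.

# Appendix

## A Proof of Lemma 1

The function $c_U$ is finite, monotone and subadditive by construction. We check that it is positive on nonempty sets. Let $\nu=\max_{k,\,j\in U}[(G_{k,UU})^{-1}]_{jj}$.

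A vector witness of price $\pi$ satisfies $\|w_{\cdot j}\|_2^2\le\nu\pi$ by Cauchy–Schwarz. If it covers $j$, then $\|w_{\cdot j}\|_2^2\ge L$ under either rule. A matrix witness of price $\pi$ satisfies
$$\sum_k(W_k)_{jj}\le\nu\sum_k\|G_{k,UU}^{1/2}W_kG_{k,UU}^{1/2}\|_F\le\nu\sqrt{K\pi}.$$
Since $s^2\ge KL$, a witness that covers some node has
$$\pi\ge L/\nu\ \text{ (vector)},\qquad\pi\ge L/\nu^2\ \text{ (matrix)}. \tag{S1}$$

Now suppose that distinct sets $S$ and $S'$ are accepted. The set $U=S\cup S'$ is admissible, and (2) gives
$$\begin{aligned}c_U(S\triangle S')&\le c_U\{\widehat S(U)\triangle S\}+c_U\{\widehat S(U)\triangle S'\}\\&\le\tfrac13c_U(S'\setminus S)+\tfrac13c_U(S\setminus S')\le\tfrac23c_U(S\triangle S').\end{aligned}$$
This contradicts $0<c_U(S\triangle S')<\infty$. □

## B Technical lemmas

We use three standard facts about a standard normal vector $z$.

**(F1)** (Laurent and Massart, 2000, Lemma 1.) Let $H\succeq0$ and $x>0$. Each of the following events has probability at most $e^{-x}$:
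$$z^\top Hz-\operatorname{tr}H>2\|H\|_F\sqrt x+2\|H\|_{\rm op}x,\qquad z^\top Hz-\operatorname{tr}H<-2\|H\|_F\sqrt x .$$

**(F2)** (Borell, 1975.) Let $\mathcal G$ be closed with $P(z\in\mathcal G)\ge1/2$. With probability at least $1-e^{-t}$, we can write $z=g+h$ with $g\in\mathcal G$ and $\|h\|_2^2\le2t$. We also use Gaussian concentration: $P\{f(z)>Ef(z)+x\}\le e^{-x^2/2}$ for 1-Lipschitz $f$.

**(F3)** For a fixed $h$ and a measurable set $\mathcal B$,
$$P(z\in\mathcal B)\ge P(z+h\in\mathcal B)^2\exp(-\|h\|_2^2).$$
This is Cauchy–Schwarz applied to the likelihood ratio.

We also use that $\operatorname{tr}\{(PW)^2\}\le\operatorname{tr}\{(P'W)^2\}$ whenever $0\preceq P\preceq P'$ and $W$ is symmetric.

**Lemma B.1.** *(i) If $g\in\mathbb R^K$ has independent centered normal entries with variances at most one, then $P(\|g\|_*>4)\le e^{-4L}$.*

*(ii) If $\|x\|_2\ge2r\sqrt L$ and every nonzero entry of $x$ has size at least $2r\tau$, then $\|x\|_*\ge r$.*

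**Proof.** We have $E\|g\|_*\le E\|g\|_\infty/\tau\le1$, and the norm is $L^{-1/2}$-Lipschitz. Concentration gives (i). For (ii), if $x=y+z$ with $\|y\|_\infty<r\tau$, then $\|z\|_2\ge\|x\|_2/2\ge r\sqrt L$. □

Let $\mathcal E_D$ be the event that
$$D^{-1}\Sigma_{k,VV}\preceq\widehat\Sigma^{(l)}_{k,VV}\preceq D\,\Sigma_{k,VV}\quad\text{for all }k,\ l,\text{ and }|V|\le2d. \tag{S2}$$

**Lemma B.2.** *(i) Under (B), $P(\mathcal E_2)\ge1-\delta/2$.*

*(ii) If $K=q=1$, $D\ge1000$ and $N_1\ge\max(4d,\,CdL/\log D)$, then $P(\mathcal E_D)\ge1-\delta/2$.*

**Proof.** It suffices to consider the at most $p^{2d}$ sets $V$ of size $r=\min(2d,p)$. We can write
$$Y_k^{(l)}=\Sigma_k^{1/2}ZT_k^{1/2},\qquad T_k=(I_{m_k}\otimes\Sigma_{kT})/(m_kq),$$
where $\operatorname{tr}T_k=1$ and $\|T_k\|_{\rm op}\le1/N_k$. After whitening by $\Sigma_{k,VV}$, the middle matrix in (S2) has the law of $ZT_kZ^\top$, where $Z$ is standard normal with $r$ rows.

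(i) Since $\|T_k\|_F^2\le1/N_k$, (F1) gives $P(|u^\top ZT_kZ^\top u-1|>1/4)\le2e^{-cN_k}$ for each unit vector $u$, with an absolute $c>0$. A $1/4$-net with at most $9^r$ points yields
$$P(\|ZT_kZ^\top-I\|_{\rm op}>1/2)\le2\cdot9^re^{-cN_k}.$$
Take a union bound over $k$, $l$ and $V$.

(ii) Write $N=N_1$. Here $T_1=I/N$ and $2\le r\le N/2$. The bound of Chen and Dongarra (2005), as stated in Halko et al. (2011, Proposition A.3), gives
$$P\{\lambda_{\min}(ZZ^\top/N)\le1/D\}\le\Big\{\frac{eN}{(N-r+1)\sqrt D}\Big\}^{N-r+1}\le\Big(\frac{2e}{\sqrt D}\Big)^{N/2}\le D^{-N/8}.$$
Also $E\|Z\|_{\rm op}\le2\sqrt N$, so concentration gives $P(\|Z\|_{\rm op}^2>DN)\le e^{-DN/8}\le D^{-N/8}$. The total failure probability is at most $6p^{2d}D^{-N/8}\le\delta/2$. □

For the rest of this section, fix a node $i$ and let $S^0$ be its neighborhood in $A^u$. **Condition on batch 0 and on all rows other than row $i$ of batches 1 and 2.** Assume those inequalities in (S2) that are determined by these variables. All probabilities below are conditional.

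Define $G_k^0=\Lambda_k^{-1}\Sigma_k\Lambda_k^{-1}$ and
$$\theta_{kj}=\sqrt{N_k}\,\rho_{kij}\,\frac{\hat\sigma_{kj}}{\sigma_{kj}}\,\frac{\sigma_{ki}}{\hat\sigma_{ki}},\qquad j\ne i .$$

**Lemma B.3.** *For every admissible $U$, the following hold.*

*(i) $|\theta_{kj}|\ge\sqrt{N_k}|\rho_{kij}|/D$, and $\theta_{\cdot j}=0$ for $j\notin S^0$.*

*(ii) $G^0_{k,UU}\preceq DG_{k,UU}$. Moreover, $[(G_k^0)^{-1}]_{jj}\le D$ for all $j$, and $[(G_{k,UU})^{-1}]_{jj}\le D^2$ for $j\in U$.*

*(iii) A witness that covers some node has price at least $L/(4D^2)$.*

*(iv) If $U\supseteq S^0$, then $b^{(l)}_{kj}(U)=\theta_{kj}+\xi^{(l)}_{kj}$. The vectors $\xi^{(l)}_{k\cdot}$ are centered normal and independent over $k$ and $l$, with covariances at most $D^3(G_{k,UU})^{-1}$.*

**Proof.** The minimum defining $\hat\sigma_{kj}^2$ equals $\sigma_{kj}^2$ when $\widehat\Sigma_k^{(0)}$ is replaced by $\Sigma_k$, because $j$ has at most $d$ neighbors. Hence (S2) gives $D^{-1}\le\hat\sigma_{kj}^2/\sigma_{kj}^2\le D$. This proves (i) and the bound on $[(G_k^0)^{-1}]_{jj}=\hat\sigma_{kj}^2/\sigma_{kj}^2$.

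The rest of (ii) follows from (S2) and $[(G^0_{k,UU})^{-1}]_{jj}\le[(G_k^0)^{-1}]_{jj}$. Part (iii) follows from (S1), since matrix witnesses occur only when $D=2$.

For (iv), row $i$ of $Y_k^{(l)}$ is a combination of the other rows, with coefficients $\rho_{kij}\sigma_{ki}/\sigma_{kj}$, plus an independent $N(0,\sigma_{ki}^2T_k)$ error. Least squares on $U\supseteq S^0$ is therefore conditionally normal and unbiased. Its covariance is at most $(\sigma_{ki}^2/N_k)(\widehat\Sigma^{(l)}_{k,UU})^{-1}$. Standardize, and use $\widehat\Sigma^{(l)}_{k,UU}\succeq D^{-2}\widehat\Sigma^{(0)}_{k,UU}$. □

The next lemma shows that there are few cheap supersets. Its Gaussian shift argument is adapted from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3).

**Lemma B.4.** *With $C_1=2200$,*
$$\sum_{U\supsetneq S^0,\ U\text{ admissible}}\exp\{-C_1D^2c_U(U\setminus S^0)\}\le1 .$$

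**Proof.** We construct an auxiliary random set $F\subseteq\{1,\dots,p\}$ whose law does not depend on $U$. It will have the following property. If a witness on an admissible $U$ has price $\pi$ and covers the set $J$, then
$$P(J\subseteq F\subseteq U)\ge\tfrac14\exp(-1089D^2\pi). \tag{S3}$$
Extend witnesses by zero outside $U$. Let $\zeta_{k\cdot}\sim N\{0,(G_k^0)^{-1}\}$ be independent vectors in $\mathbb R^p$. Their entries have variances at most $D$.

*Rule I.* Set $F=\{j:\|\zeta_{\cdot j}\|_*>4\sqrt D\}$. By Lemma B.1, $F$ is empty with probability at least $1/2$. On this event, replacing $\zeta$ by $\zeta+9\sqrt D\,w$ produces a set that contains $J$ and is contained in $U$. In standard normal coordinates, the shift has squared length
$$81D\sum_kw_{k\cdot}^\top G_k^0w_{k\cdot}\le81D^2\pi .$$
Now (F3) gives (S3).

*Rule II.* Here $D=2$. Independently of $\zeta$, let $\Xi_k=(G_k^0)^{-1/2}Z_k(G_k^0)^{-1/2}$, where the $Z_k$ are independent $p\times p$ standard normal matrices. Set
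$$F=\Big\{j:\ \|\zeta_{\cdot j}\|_2^2-\sum_k[(G_k^0)^{-1}]_{jj}>16s\ \text{ or }\ \sum_k(\Xi_k)_{jj}>16s\Big\}.$$
The second statistic is centered normal with variance at most $4K$. Fix any unit vectors $u_j\in\mathbb R^K$. By (F1) and normal tail bounds, the following event has probability at least $1-6pe^{-4L}\ge1/2$: for all $j$, both statistics have absolute value at most $16s$, and $|\langle u_j,\zeta_{\cdot j}\rangle|\le4\sqrt L$.

For a vector witness, take $u_j$ parallel to $w_{\cdot j}$ and shift $\zeta$ by $12w$. On the event above, the first statistic at $j\in J$ becomes at least
$$144\|w_{\cdot j}\|_2^2-96\sqrt L\,\|w_{\cdot j}\|_2-16s\ge32s .$$
For a matrix witness, shift $\Xi_k$ by $33W_k$. The second statistic at $j\in J$ becomes at least $17s$. Neither shift changes a statistic outside $U$. By Lemma B.3(ii), the squared lengths of the shifts in standard coordinates are at most $144D\pi$ and $1089D^2\pi$. Again (F3) gives (S3).

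*Summation.* Write $c=c_U(U\setminus S^0)>0$. Choose a cover of $U\setminus S^0$ with total price at most $2c$, in which every witness covers some node. By Lemma B.3(iii), it has $r(U)\le8D^2c$ members. For independent copies $F_1,F_2,\dots$ of $F$, (S3) gives
$$2^{-r(U)}P\{S^0\cup F_1\cup\dots\cup F_{r(U)}=U\}\ge8^{-r(U)}e^{-2178D^2c}\ge e^{-C_1D^2c}.$$
For each fixed $r$, these events are disjoint as $U$ varies. The left sides therefore sum to at most $\sum_{r\ge1}2^{-r}=1$. □

We next show that selection errors form a cheap set. Rule II requires a lemma on quadratic statistics.

**Lemma B.5.** *Use the cost of Rule II, and let $U$ be admissible. Let $\eta_{k\cdot}\sim N(0,R_k)$ be independent vectors in $\mathbb R^U$, with $R_k\preceq4(G_{k,UU})^{-1}$. Fix unit vectors $u_j\in\mathbb R^K$. For $a\ge2100$ and $v=as$, set*
$$B=\big\{j\in U:\ \langle u_j,\eta_{\cdot j}\rangle^2\ge v\ \text{ or }\ \big|\|\eta_{\cdot j}\|_2^2-E\|\eta_{\cdot j}\|_2^2\big|\ge v\big\}.$$
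*Then $P\{c_U(B)>400t/a\}\le e^{-t}$ for every $t\ge L$.*

**Proof.** Write $\eta=\eta(z)$, where $\eta_{k\cdot}(z)=R_k^{1/2}z_k$ and $z=(z_1,\dots,z_K)$ is standard normal. Let $H_j$ be block diagonal with blocks $R_k^{1/2}e_je_j^\top R_k^{1/2}$. Then $\|\eta_{\cdot j}(z)\|_2^2=z^\top H_jz$. Since $(R_k)_{jj}\le16$, we have $\|H_j\|_{\rm op}\le16$ and $\|H_j\|_F^2\le256K$. Put
$$Q_j(z)=z^\top H_jz-\operatorname{tr}H_j,\qquad\mu=\frac{v^2}{16000t},\qquad\gamma=\frac{20t}v,\qquad r=\Big\lceil\frac{256K}\mu\Big\rceil .$$
Because $v^2\ge a^2KL$ and $a\ge2100$, we have $rL\le L+t\le2t$.

*Step 1: a typical set.* Let $\mathcal G$ be the closed set of all $g$ with the following two properties.

1. For all $j\in U$, $|Q_j(g)|\le v/10$ and $\langle u_j,\eta_{\cdot j}(g)\rangle^2\le v/4$.
2. For every average $H=(H_{j_1}+\dots+H_{j_r})/r$ with $\|H\|_F^2\le2\mu$, the matrix $\widetilde H=H(I+\gamma H)^{-1}$ satisfies $g^\top\widetilde Hg\ge\operatorname{tr}\widetilde H-v/20$.

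By (F1) with $x=4L$ and a normal tail bound, property 1 fails with probability at most $4pe^{-4L}\le1/4$.

There are at most $p^r\le e^{2t}$ averages in property 2. Each has $\|\widetilde H\|_F^2\le2\mu$, and $2\sqrt{2\mu\cdot5t}=v/20$. By the lower tail in (F1), property 2 fails with probability at most $e^{2t-5t}\le1/4$.

Thus (F2) applies. With probability at least $1-e^{-t}$, we have $z=g+h$ with $g\in\mathcal G$ and $\|h\|_2^2\le2t$. We work on this event.

*Step 2: splitting $B$.* Define
$$J_0=\{j:h^\top H_jh\ge v/10\},\qquad J_\pm=\{j:Q_j(g\pm h)\le-v/2\}.$$
Take $j\in B\setminus J_0$. Since $|\langle u_j,\eta_{\cdot j}(z)\rangle|\le\sqrt v/2+\sqrt{v/10}<\sqrt v$, we must have $|Q_j(g+h)|\ge v$. Now
$$Q_j(g\pm h)=Q_j(g)\pm2g^\top H_jh+h^\top H_jh ,$$
so $|2g^\top H_jh|\ge0.8v$. For one of the two signs, $Q_j(g\pm h)\le-0.6v$. Hence $B\subseteq J_0\cup J_+\cup J_-$.

The array $\eta(h)$ has price at most $4\|h\|_2^2\le8t$. Therefore the vector witness $\sqrt{10/a}\,\eta(h)$ covers $J_0$ at a price of at most $80t/a$.

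*Step 3: covering $J_\pm$.* Fix a sign for which $J=J_\pm$ is nonempty, and put $x=g\pm h$. We claim that every matrix in the convex hull of $\{H_j:j\in J\}$ has squared Frobenius norm greater than $\mu$.

Suppose that some convex combination does not. We use Maurey's sampling argument (Pisier, 1981). Draw $r$ indices independently according to its weights. Their average has expected squared norm at most $\mu+256K/r\le2\mu$. So some average $H$ of $r$ matrices indexed in $J$ has $\|H\|_F^2\le2\mu$. By the definition of $J$, it satisfies $x^\top Hx-\operatorname{tr}H\le-v/2$.

On the other hand, diagonalizing $H$ shows that
$$\min_y\{y^\top Hy+\|y-g\|_2^2/\gamma\}=g^\top\widetilde Hg,\qquad\operatorname{tr}H-\operatorname{tr}\widetilde H\le\gamma\|H\|_F^2 .$$
With property 2, this gives
$$x^\top Hx-\operatorname{tr}H\ge-\frac{2t}\gamma-\frac v{20}-2\gamma\mu=-\frac v{10}-\frac v{20}-\frac v{400}>-\frac v2 .$$
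This contradiction proves the claim.

Let $H^*$ be the point of the convex hull nearest to zero, with blocks $H_k^*$. Then $\operatorname{tr}(H_jH^*)\ge\|H^*\|_F^2>\mu$ for all $j\in J$. Define
$$W_k=s\,R_k^{1/2}H_k^*R_k^{1/2}/\|H^*\|_F^2 .$$
For $j\in J$, we have $\sum_k(W_k)_{jj}=s\operatorname{tr}(H_jH^*)/\|H^*\|_F^2\ge s$, so this matrix witness covers $J$. Since $R_k^{1/2}G_{k,UU}R_k^{1/2}\preceq4I$, its price is at most $16s^2/\mu=256000t/a^2$.

Adding the three prices gives $c_U(B)\le80t/a+512000t/a^2\le400t/a$. □

**Lemma B.6.** *Let $\varepsilon>0$, and let $a$ be large enough in terms of $\varepsilon$ alone. Suppose that every $j\in S^0$ satisfies*
$$\|\theta_{\cdot j}\|_*\ge2aD^{5/2}\ \text{ under Rule I},\qquad\|\theta_{\cdot j}\|_2^2\ge64as\ \text{ under Rule II}. \tag{S4}$$
*Then, for every admissible $U\supseteq S^0$ and every $t\ge L$,*
$$P\big[c_U\{\widehat S(U)\triangle S^0\}>\varepsilon t/D^2\big]\le2e^{-t}.$$

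**Proof.** *Rule I.* Put $\lambda=aD^{5/2}$, with $a\ge8$. A misclassified node has $\|\xi^{(1)}_{\cdot j}\|_*\ge\lambda$. The entries of $\xi^{(1)}$ have variances at most $D^5$. By Lemma B.1, the event $\max_j\|\xi^{(1)}_{\cdot j}\|_*\le\lambda/2$ has probability at least $1/2$.

Apply (F2) in standard coordinates. With probability at least $1-e^{-t}$, we can write $\xi^{(1)}=\xi'+w$, where $\max_j\|\xi'_{\cdot j}\|_*\le\lambda/2$ and $w$ has price at most $2D^3t$. The witness $2w/\lambda$ covers every misclassified node. Its price is at most $8t/(a^2D^2)$.

*Rule II.* Let $\eta^\pm=(\xi^{(1)}\pm\xi^{(2)})/2$. These two arrays have the same law, and each satisfies the hypothesis of Lemma B.5. Moreover,
$$\langle b^{(1)}_{\cdot j},b^{(2)}_{\cdot j}\rangle=\|\theta_{\cdot j}\|_2^2+2\langle\theta_{\cdot j},\eta^+_{\cdot j}\rangle+\|\eta^+_{\cdot j}\|_2^2-\|\eta^-_{\cdot j}\|_2^2 .$$
Take $u_j$ parallel to $\theta_{\cdot j}$, and let $B^\pm$ be the resulting sets in Lemma B.5. Outside $B^+\cup B^-$, the statistic differs from $\|\theta_{\cdot j}\|_2^2$ by at most $2\sqrt v\|\theta_{\cdot j}\|_2+2v$. It is thus at most $2v$ when $j\notin S^0$, and at least $46v$ when $j\in S^0$.

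The threshold is $32v$, so every misclassified node lies in $B^+\cup B^-$. This set has cost at most $800t/a$ with probability at least $1-2e^{-t}$. □

We now fix $\varepsilon=1/\{3(C_1+16)\}$, and fix the constant $a$ of Section 3 accordingly. The last step is a weighted union bound, as in Barron et al. (1999).

**Lemma B.7.** *Under (S4), $S^0$ is accepted with probability at least $1-4e^{-4L}$.*

**Proof.** For each admissible $U\supseteq S^0$, apply Lemma B.6 with
$$t_U=C_1D^2c_U(U\setminus S^0)+4L .$$
By Lemma B.4, the failure probabilities sum to at most $4e^{-4L}$. Suppose that none of these failures occurs.

If $U\ne S^0$, Lemma B.3(iii) gives $t_U\le(C_1+16)D^2c_U(U\setminus S^0)$, and (2) follows from the choice of $\varepsilon$.

If $U=S^0$, the set of errors has cost at most $4\varepsilon L/D^2<L/(4D^2)$. It is therefore empty, and (2) holds again. □

## C Proof of Theorems 1 and 2

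We first prove a statement for general $D\ge2$, and then choose $D$. If $A^u$ is empty, the signal conditions and step (3) are vacuous. Otherwise put $\ell=\log(8K|A^u|/\delta)$, and suppose that
$$N_k\rho_{kij}^2\ge32a^2D^7\ell\ \text{ on }A_k,\qquad\sum_kN_k\rho_{kij}^2\ge16a^2D^7L\ \text{ on }A^u. \tag{S5}$$
We show that Rule I errs with probability at most $P(\mathcal E_D^c)+\delta/2$.

*Step 1: the union.* We have $\tau^2\le2\ell$. By Lemma B.3(i) and Lemma B.1(ii), condition (S5) implies (S4) at every node. Apply Lemma B.7 at each node, with the conditioning appropriate to that node, and integrate. The probability that $\mathcal E_D$ holds and some true neighborhood is rejected is at most $4pe^{-4L}\le\delta/4$. If $\mathcal E_D$ holds and none is rejected, Lemma 1 shows that all estimated neighborhoods are correct. In that case $\widehat A^u=A^u$.

*Step 2: the individual graphs.* Consider the regressions on the true neighborhoods. Under the conditioning of Lemma B.3, each of the $K|A^u|$ relevant errors is normal with variance at most $D^5$. Hence the probability that $\mathcal E_D$ holds and one of them exceeds $D^{5/2}\sqrt{2\ell}$ in size is at most $2K|A^u|e^{-\ell}=\delta/4$. By (S5), every nonzero $\theta_{kj}$ exceeds twice this threshold in size. Outside the exceptional events, (3) therefore classifies all entries correctly.

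**Theorem 1.** Take $D=2$. Since $\ell\le4\log(K|A^u|/\delta)$, conditions (4) and (5) imply (S5). Lemma B.2(i) completes the proof. □

**Theorem 2.** We have $N_1\ge n/6$ and $\log(|A^u|/\delta)\le2L$. If $d\kappa^2\le1000^8$, then $\log(2+d\kappa^2)$ is bounded by an absolute constant. In this case (6) implies the hypotheses of Theorem 1.

Otherwise take $D=(d\kappa^2)^{1/8}>1000$. Since $\log(2+d\kappa^2)\le9\log D$, condition (6) gives
$$N_1\ge(C/54)\,dL/\log D .$$
Because $D^8\le d\le e^L$, this also gives $N_1\ge4d$. So Lemma B.2(ii) applies when the constant in (6) is large enough. Finally,
$$N_1\kappa^2\ge(C/54)LD^8/\log D\ge(C/54)LD^7,$$
which implies (S5). □

## D Proof of Theorem 3

Take $D=2$. By Lemma B.3(i), condition (7) with $C\ge256a$ implies (S4) for Rule II at every node. Lemmas B.2(i) and B.7 show that, with probability at least $1-\delta/2-4pe^{-4L}\ge1-\delta$, the event $\mathcal E_2$ holds and every true neighborhood is accepted. By Lemma 1 no other set is accepted, so $\widehat A^u=A^u$. □

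## E Proof of Theorem 4

We use the standard second moment method (Ingster and Suslina, 2003). Take $M_k=0$ and $\Sigma_{kT}=(q/q_k)\operatorname{diag}(I_{q_k},0)$. Group $k$ is then equivalent to $\bar N_k=n_kq_k$ independent Gaussian vectors.

Fix $\lfloor p/2\rfloor$ disjoint pairs of nodes. Every covariance below has unit diagonal, and its off-diagonal entries lie on these pairs and have size at most $1/2$. Correlations and partial correlations then coincide.

For one bivariate observation, let $f_\rho$ be the likelihood ratio of correlation $\rho$ against independence. A Gaussian integral gives $E_0(f_\rho f_{\rho'})=(1-\rho\rho')^{-1}$.

In each case we compare a null model with a uniform mixture over $m$ possible locations of a perturbation. Under the null, the likelihood ratios of different locations are independent with mean one. If each has second moment at most $V$, the chi-square divergence is at most $V/m$. Any test then has maximal error probability at least
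$$\tfrac12-\tfrac14\sqrt{V/m}. \tag{S6}$$
An exact estimator would distinguish the null from every alternative, so (S6) also bounds its error probability.

(a) The null has empty graphs. The alternative places a correlation $\rho$ with $\bar N_1\rho^2=\frac14\log p$ on one pair in group 1. Here $m=\lfloor p/2\rfloor\ge p/3$, and
$$V=(1-\rho^2)^{-\bar N_1}\le e^{2\bar N_1\rho^2}=\sqrt p .$$

(b) The null has empty graphs. The alternative chooses one pair and gives it correlations $\pm\rho_k$, with independent uniform signs across groups. Take $\bar N_k\rho_k^2=x/K$, where $x=\frac14\sqrt{K\log p}$. For $0\le y\le1/4$ and $N\ge1$,
$$\tfrac12\{(1-y)^{-N}+(1+y)^{-N}\}=(1-y^2)^{-N/2}\cosh(N\operatorname{artanh}y)\le e^{2N^2y^2}.$$
Multiplying over groups, with $y=\rho_k^2$, gives $V\le e^{2x^2/K}=p^{1/8}$. Again $m\ge p/3$.

(c) The null places correlation $1/2$ on $r$ of the pairs in group 1, and the other groups have empty graphs. The alternative adds one of these pairs to one group $k\ge2$. There are $m=(K-1)r$ locations. Taking $\bar N_k\rho^2=\frac14\log m$ gives $V\le\sqrt m$.

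In all three cases, $\bar N_k\ge\log(Kp)$ ensures that the squared correlations are at most $1/4$. In case (c) it also ensures that the edges of group 1 meet the stated signal bound. Substituting in (S6) completes the proof. □
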